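\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\R}{{\rm R}}
\newcommand{\Lf}{{\rm L}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cS}{{\cal S}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{An $H$-theorem and the time needed for an echo\\ in driven Gaussian random quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The response of a random quantum system to a pulse dies out, but this does not tell whether later pulses can bring it back. This question is studied for $N$-level Hamiltonians $h+X$, where $h$ is known and of bounded norm and $X$ is a GOE, GUE, or GSE matrix with a bandwidth of order one. The driving may be arbitrarily strong and may use quantum memory and feedback, but it is chosen without knowing $X$, and responses are averaged over the ensemble. A Gibbs state at a fixed positive temperature, perturbed during a bounded time and then left alone for a long pause, is proved to be nearly indistinguishable from a mixture of microcanonical states in every experiment lasting a small fraction of the Heisenberg time, which is of order $N$. The proof rests on a Lyapunov operator that does not depend on the driving. For a fixed and sufficiently long pause, the shortest time in which the evolution can be undone is shown to be of order $N$ for GOE and GSE with $N$ even, but of order $N^2$ for GUE. For $h=0$ and durations $o(N)$, a sharp bound is obtained on the time integral of the echo fidelity.
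\end{abstract}

\maketitle

\section{Introduction}

The decay of response and correlation functions is the usual evidence that an isolated system relaxes to equilibrium. As Loschmidt objected to Boltzmann, this evidence is incomplete, because the microscopic dynamics loses no information. The spin echo \cite{Hahn} and the magic echo \cite{RPW} turn the objection into experiments, where a signal that has disappeared is restored by suitable pulses. Relaxation is irreversible in an operational sense only as long as no driving can do this.

Jain and Gaspard \cite{JG} developed the response theory of systems made of infinitely many noninteracting parts, each with its own random Hamiltonian. All the parts feel the same field, so that the measured response is an ensemble average. They computed the response to a pulse train up to third order, and they asked how much the Wigner-Dyson class matters in comparison with the density of states. Perturbation theory cannot decide whether these systems have echoes, since an echo might need many strong pulses.

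The relaxation of a Hamiltonian perturbed by a random matrix has been studied since the work of Deutsch \cite{Deutsch}, with rigorous results for the undriven evolution \cite{EHRR}. Echoes have been analysed for prescribed backward Hamiltonians \cite{GPSZ,DR,EHK}. Bounds valid for whole classes of protocols come from quantum information theory. The cost of reversal within average Hamiltonian theory was related to the arrow of time in Ref.~\cite{JWB}. Rewinding every $N$-level Hamiltonian exactly by a time $\tau$ takes at least the time $(N-1)\tau$ \cite{TDN}, and the lack of backward evolution slows down some tests of Hamiltonians \cite{ACCGL}. Inverting an unknown unitary takes of order $N^2$ calls, both exactly \cite{OYM} and approximately \cite{CYZ}. The latter result, by Chen, Yu, and Zhang, is the closest to ours. It uses a Haar unitary that is called as a whole. A Hamiltonian evolution conserves energy and can be interrupted at any instant. Moreover, an echo in a response needs only one observable to be restored, which is a much weaker demand than inversion.

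Here, we treat a known bounded Hamiltonian perturbed by a Gaussian random matrix, under any control that is chosen independently of this matrix. For highly mixed initial states, we prove that a long pause erases everything except the energy distribution from all later mean responses, up to a small fraction of the Heisenberg time. In even dimension, this time scale is optimal for the orthogonal and symplectic ensembles. For the unitary ensemble, undoing the evolution takes a time longer by a factor of order $N$. The symmetry class thus has an effect of order one on the attainable nonlinear response.

Several tools are borrowed. Treating the disorder as a quantum register is familiar from query lower bounds \cite{Zhandry}. Our Lyapunov operator is a finite-$N$ version of Voiculescu's dual operator \cite{Voiculescu}. We use it in the manner of positive-commutator estimates \cite{Kato} and of the Lyapunov variables of Misra \cite{Misra}. The factorisation in Sec.~\ref{sec:general} is of the kind used by Lehner \cite{Lehner}. The echo sequences of Sec.~\ref{sec:upper} come from standard pulse averaging \cite{VKL}.

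The systems and the results are presented in Sec.~\ref{sec:systems}. Section~\ref{sec:H} establishes the $H$-theorem and applies it to purely Gaussian Hamiltonians. Section~\ref{sec:general} deals with a general deterministic part, and Sec.~\ref{sec:echo} with the time needed for an echo. Open questions are discussed in Sec.~\ref{sec:conclusion}.

{\it Notations.} We set $\hbar=1$ and $\av{A}=N^{-1}\tr A$. The ensemble average is $\E$ and the trace norm is $\|\cdot\|_1$. Constants $C$ may depend on the numbers $h_0$ and $d$ introduced below, and on nothing else unless stated.

\section{Driven random quantum systems}
\label{sec:systems}

\subsection{The ensembles}

The Hamiltonian acts on $\mathbb C^N$ and is given by
\begin{equation}
H=h+X,\qquad X=N^{-1/2}\sum_\alpha x_\alpha\sigma_\alpha ,
\end{equation}
where $h$ is a deterministic Hermitian matrix with $\|h\|\le h_0$ and the $x_\alpha$ are independent standard Gaussian variables. For GUE, the $\sigma_\alpha$ form a Hilbert-Schmidt orthonormal basis of the Hermitian matrices. For GOE and GSE, the $\sigma_\alpha/\sqrt2$ form such a basis of the Hermitian matrices with $Y^\#=Y$. Here $Y^\#=Y^{\rm T}$ for GOE, and $Y^\#=\Sigma Y^{\rm T}\Sigma^{-1}$ for GSE, $\Sigma$ being the real symplectic unit in even dimension $N$. For every matrix $Y$,
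\begin{equation}\label{complete}
\sum_\alpha\sigma_\alpha Y\sigma_\alpha=\tr Y\pm Y^\# .
\end{equation}
The sign is plus for GOE and minus for GSE, and the last term is absent for GUE. For large $N$, the spectrum of $X$ fills $[-2,2]$, so that the Heisenberg time is of order $N$. Up to the unit of energy, the Gaussian systems of Ref.~\cite{JG} correspond to $h=0$.

\subsection{Protocols and initial states}

The system is coupled to an apparatus with a state space $\cal A$ of any finite dimension, initially in a state $|0\rangle$. A {\it protocol with pause $\tau$ and duration $T$} consists of a piecewise continuous Hamiltonian $H\otimes1+W(t)$ on $[0,T]$ and of finitely many instantaneous unitary pulses on $\mathbb C^N\otimes{\cal A}$. Neither $W$ nor the pulses depend on $X$, and they are absent for $t<\tau$. Their strength and complexity are unrestricted. Measurements with feedback are included by dilation. In particular, the apparatus may store the state of the system and spend part of the time learning about $X$.

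Let $U_t$ be the propagator, $\Omega=I\otimes|0\rangle$, and $\Psi_t=U_t\Omega$. An initial state $A/N$, which may depend on $X$, leads to the mean final state
\begin{equation}
\Phi(A)=N^{-1}\,\E\,\Psi_TA\Psi_T^\dagger .
\end{equation}
The {\it echo fidelity} is the mean entanglement fidelity
\begin{equation}
F(t)=\E\,\|N^{-1}\tr\Psi_t\|^2 ,
\end{equation}
where the trace is over the system and leaves a vector of $\cal A$. By Eq.~(\ref{complete}), it is the mean infinite-temperature correlation function of a GUE observable $V$ that is independent of $X$ and of the protocol,
\begin{equation}\label{FV}
F(T)=\E_V\tr\big[(V\otimes1)\,\Phi(V)\big].
\end{equation}

A {\it word of degree $d$} is a product $A=A_0XA_1\cdots XA_d$ with deterministic matrices $\|A_j\|\le1$. For $d=0$, multiples of words cover all the deterministic states $\rho\le C/N$. The microcanonical average of $A$ at the resolution $\eta$ is the function of $H$ defined by
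\begin{equation}\label{mc}
A^{\rm mc}=\int a(E)\,\delta_E\,dE,\qquad
\delta_E=\frac{\eta/\pi}{(H-E)^2+\eta^2},\qquad
n(E)=\E\av{\delta_E},\qquad a(E)=\frac{\E\av{A\delta_E}}{n(E)} .
\end{equation}
It depends on $A$ only through its mean energy distribution. The map $A\mapsto A^{\rm mc}$ preserves positivity and the mean trace, and it does not increase the norm $\E\av{|A|}$. We also have $\|\Phi(A)\|_1\le\E\av{|A|}$.

\subsection{Results}

\begin{theorem}\label{thm:main}
There is an absolute constant $p$ such that the following holds in the three ensembles. Let $0<\eta<1$ and
\begin{equation}\label{window}
\eta^{-2}\le\tau\le T\le\eta^pN .
\end{equation}
Then every protocol and every word $A$ of degree $d$ satisfy
\begin{equation}
\|\Phi(A)-\Phi(A^{\rm mc})\|_1\le C\eta^{1/400}
\qquad\mbox{and}\qquad F(T)\le C\eta^{1/400}.
\end{equation}
\end{theorem}

The protocol may be tailored to $h$ and to the matrices $A_j$. The exponent has not been optimised. Some assumption of high entropy is necessary, because two orthogonal pure states can be told apart by evolving a fresh copy of one of them and making a swap test.

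\begin{corollary}\label{cor}
Let $\rho$ be prepared from the Gibbs state of $H$ at a finite inverse temperature $\beta$ by driving it during a time $t_0$, with fields and pulses that act on the system alone and do not depend on $X$. Under condition~(\ref{window}), $\|\Phi(N\rho)-\Phi(N\rho^{\rm mc})\|_1\to0$ as $\eta\to0$, at a rate that depends only on $h_0$, $\beta$, and $t_0$.
\end{corollary}

By conditioning on $V$, this applies to the Hamiltonians $H_0+\lambda(t)V$ of Ref.~\cite{JG}, for any strength of the field. After a long pause, the mean response of $V$ depends on the earlier pulses only through the energy distribution they have produced.

\begin{theorem}\label{thm:gauss}
Let $h=0$, fix $\tau>0$, and consider any sequence of protocols with $N\to\infty$ and $T/N\to0$. In the three ensembles,
\begin{equation}\label{GK}
\limsup\int_\tau^TF(t)\,dt\le\int_\tau^\infty\Big[\frac{J_1(2t)}{t}\Big]^2dt ,
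\end{equation}
where $J_1$ is the Bessel function. Equality holds in the absence of driving if $T\to\infty$. For deterministic traceless matrices with $\|A\|\le1$, we have $\limsup\|\Phi(A)\|_1\le C/\tau$.
\end{theorem}

\begin{theorem}\label{thm:echo}
(a) Let $T=N\tau$ for GOE and GSE with $N$ even, and $T=N^2\tau$ for GUE. There are protocols acting on the system alone with $F(T)$ arbitrarily close to one.

(b) For GUE, let $0<\eta<1$, $N\ge N_0(\eta,h_0)$, and $\eta^{-2}\le\tau\le T\le\eta^2N^2$. Then every protocol satisfies $F(T)\le C\eta^{1/800}$.
\end{theorem}

Let $T_{\rm echo}$ be the infimum of the durations for which some protocol reaches $F(T)\ge1/2$. Theorems~\ref{thm:main} and~\ref{thm:echo} give constants $c,\tau_0>0$, depending only on $h_0$, such that, for $\tau\ge\tau_0$ and large $N$,
\begin{equation}
cN\le T_{\rm echo}\le\tau N\quad\mbox{(GOE, GSE; $N$ even)},\qquad
cN^2\le T_{\rm echo}\le\tau N^2\quad\mbox{(GUE)}.
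\end{equation}

\section{The $H$-theorem}
\label{sec:H}

\subsection{Operators acting on the ensemble}

We regard $\Psi_t$ as a unit vector in the space of functions of $x$ whose values are maps $\mathbb C^N\to\mathbb C^N\otimes{\cal A}$, with the scalar product $(\phi,\psi)=\E\av{\phi^\dagger\psi}$. The Hamiltonian, the controls, and a final observable $B$ act by left multiplication. Right multiplication is denoted by $A_\R\psi=\psi A$, so that
\begin{equation}\label{signal}
\tr B\,\Phi(A)=(\Psi_T,BA_\R\Psi_T).
\end{equation}
With $\partial_\alpha=\partial/\partial x_\alpha$ and its adjoint $\partial_\alpha^*=x_\alpha-\partial_\alpha$, we define
\begin{equation}
r\psi=N^{-1/2}\sum_\alpha(\partial_\alpha^*\psi)\,\sigma_\alpha,\qquad
r^*\psi=N^{-1/2}\sum_\alpha(\partial_\alpha\psi)\,\sigma_\alpha,\qquad
D=\frac{r-r^*}{2\ii}.
\end{equation}
Then $X_\R=r+r^*$ and $r^*\Omega=0$. The eigenvalue of $\cN=\sum_\alpha\partial_\alpha^*\partial_\alpha$ is called the degree. It is raised by one by $r$ and lowered by one by $r^*$. These operators are applied to smooth functions with polynomially bounded derivatives, a class preserved by the evolution and by the resolvents of $H_\R$. The next two lemmas are proved in the Appendix.

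\begin{lemma}\label{lem:iso}
For every deterministic matrix $b$, $\ \|(r^*b_\R r-\av b)\psi\|\le N^{-1}\|b\|\,\|(2\cN+1)\psi\|$.
\end{lemma}

\begin{lemma}\label{lem:deg}
Let $\Lambda=1+\cN/\lambda$ with $1\le\lambda\le N$, and let $k$ be a positive integer. Evolving $\psi$ during a time $t$, under a protocol or under $\pm H_\R$, multiplies $\|\Lambda^k\psi\|$ by at most $\ee^{C_kt/\lambda}$.
\end{lemma}

For $G(z)=(H_\R-z)^{-1}$ with $|{\rm Im}\,z|=\eta\ge2C_k/\lambda$, a Laplace transform gives
\begin{equation}\label{res}
\|\Lambda^kG(z)\psi\|\le2\eta^{-1}\|\Lambda^k\psi\|.
\end{equation}
We may therefore compute with the rule
\begin{equation}\label{rule}
r^*b_\R r\doteq\av b ,
\end{equation}
each use of which on a vector $\psi$ costs at most $2\|b\|(\lambda/N)\|\Lambda\psi\|$. The sign $\doteq$ denotes equality up to errors of this origin. Up to such errors, $r$ is an isometry and $r^*$ a contraction.

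\subsection{Monotonicity}

The operator $D$ commutes with $W(t)$, with the pulses, and with left multiplication by $h$. Its commutator with left multiplication by $X$ follows from Eq.~(\ref{complete}),
\begin{equation}
\ii[X_\Lf,D]\psi=[r^*,X_\Lf]\psi=\frac1N\sum_\alpha\sigma_\alpha\psi\sigma_\alpha=P\psi\pm\frac1N\psi^\#,
\qquad P\psi=I\otimes N^{-1}\tr\psi .
\end{equation}
Here $P$ is an orthogonal projection and $\#$ is a unitary involution. Every solution $\psi_t=U_t\psi_0$ of the driven Schr\"odinger equation thus obeys the $H$-theorem
\begin{equation}\label{H}
\frac{d}{dt}(\psi_t,D\psi_t)\ge\|P\psi_t\|^2-\frac1N\|\psi_t\|^2 ,
\end{equation}
and $(\psi_t,D\psi_t)$ is unchanged by the pulses. For GUE, it is an equality without the last term. For $\psi_t=\Psi_t$, the production rate $\|P\psi_t\|^2$ is the echo fidelity. We shall show that the pause drives $D$ close to its upper bound, so that no later control can move the state away from this bound.

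\subsection{Purely Gaussian Hamiltonians: proof of Theorem~\ref{thm:gauss}}

Take $\lambda=\max(T,1)$. Pass to a subsequence along which the upper limit under study is attained and $(\Psi_T,q(r,r^*)\Psi_T)$ converges for every noncommutative polynomial $q$. By Lemmas~\ref{lem:iso} and~\ref{lem:deg}, the limit is a positive functional that respects $r^*r=1$. The GNS construction represents it by a unit vector $\Psi$ and an isometry, again called $r$. We write $X=r+r^*$ in this representation.

Since $D^2+X^2/4=(r^*r+rr^*)/2\le1$ and the square root is operator monotone,
\begin{equation}
{\cal L}=S-D\ge0\qquad\mbox{with}\qquad S=\sqrt{1-X^2/4}.
\end{equation}
In the state $\Psi$, the operator $X$ has the semicircle density $\varrho(x)=\pi^{-1}\sqrt{1-x^2/4}$, whose Fourier transform is $j(t)=J_1(2t)/t$. By Plancherel's theorem,
\begin{equation}
(\Psi,S\Psi)=\pi\!\int\varrho^2dx=\int_0^\infty j^2dt,\qquad
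(X\Psi,SX\Psi)=\pi\!\int x^2\varrho^2dx=\int_0^\infty j'^2dt .
\end{equation}
We apply Eq.~(\ref{H}) to $\Psi_t$ and to $X_\R\Psi_t$. In both cases, the initial mean value of $D$ is zero, because $D$ changes the degree. During the pause, Jensen's inequality bounds the production rates from below by $|\E\av{\ee^{-\ii Xt}}|^2\to j^2$ and $|\E\av{X\ee^{-\ii Xt}}|^2\to j'^2$. Hence
\begin{equation}
0\le(\Psi,{\cal L}\Psi)\le\int_\tau^\infty j^2dt-\limsup\int_\tau^TF\,dt,\qquad
(X\Psi,{\cal L}X\Psi)\le\int_\tau^\infty j'^2dt .
\end{equation}
This proves Eq.~(\ref{GK}). The case of equality follows from Jensen's inequality and Fatou's lemma.

The projection $Q=1-rr^*$ equals $\ii[X,D]=-\ii[X,{\cal L}]$. Since $|j|,|j'|\le Ct^{-3/2}$, we find
\begin{equation}
\|Q\Psi\|^2\le2\,(\Psi,{\cal L}\Psi)^{1/2}(X\Psi,{\cal L}X\Psi)^{1/2}\le C\tau^{-2}.
\end{equation}
Returning to finite $N$, we insert $\Psi_T=rr^*\Psi_T+Q\Psi_T$ into Eq.~(\ref{signal}) with $\|B\|\le1$. The term without $Q$ contains $r^*A_\R r\doteq0$. The others are asymptotically at most $2\|Q\Psi\|$, which completes the proof.

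\section{Relaxation to the microcanonical state}
\label{sec:general}

We now prove Theorem~\ref{thm:main}. We may suppose that $\eta$ is small, and we take $\lambda=T$. Every vector to which the rule~(\ref{rule}) is applied below is built from $\Omega$ or $\Psi_T$. Its construction uses a number of factors $r$, $r^*$, and bounded matrices that depends only on $d$, a fixed number of factors that each cost a power of $1/\eta$, and possibly an integral over a bounded set of energies. By Lemma~\ref{lem:deg} and Eq.~(\ref{res}), the resulting errors are at most $C\eta^{-q}(T/N)^c$ with absolute $q,c>0$, even after the finitely many square roots that we take. We fix $p$ so large that they are $O(\eta^{10})$, and we omit them from inequalities.

\subsection{Incoming and outgoing components}

Let $z=E+\ii\eta$ with $|E|\le h_0+3$. The equations
\begin{equation}
\mu=\av m,\qquad m=(h-\omega)^{-1},\qquad\omega=z+\mu
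\end{equation}
have a unique solution with ${\rm Im}\,\mu>0$. It is the Stieltjes transform of the free convolution of the spectral distribution of $h$ with the semicircle law, which is a probability measure on $[-h_0-2,h_0+2]$ \cite{Pastur,Biane}. With $y={\rm Im}\,\omega$, the imaginary part of the equations gives $\av{|m|^2}=1-\eta/y$. Therefore $|\mu|\le1$, $y\le2$, and $\|m\|\le1/y$. If primes refer to a second energy $E'$, then
\begin{equation}\label{stab}
2\,{\rm Re}\,(1-\av{mm'})\ge\av{|m^\dagger-m'|^2}\ge|\bar\mu-\mu'|^2\ge(y+y'-2\eta)^2 .
\end{equation}
In particular, $\gamma=1-\av{m^2}$ satisfies $|\gamma|\ge y^2/2$ if $y\ge2\eta$.

We introduce $Z=h_\R+r$, $v=m_\R r$, and $w=m_\R^\dagger r$, so that $1+v=m_\R(Z-\omega)$ and $1+w=m_\R^\dagger(Z-\bar\omega)$. The rule~(\ref{rule}) gives
\begin{equation}\label{fact}
(1+w^*)(Z-\omega)\doteq H_\R-z,\qquad(1+v^*)(Z-\bar\omega)\doteq H_\R-\bar z,\qquad w^*v\doteq1-\gamma ,
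\end{equation}
as well as
\begin{equation}\label{coerc}
2\,{\rm Re}\,(u,(1+w^*)u)\doteq\|(1+w)u\|^2+(\eta/y)\|u\|^2
\end{equation}
and the same identity with $v$ in place of $w$. We call a vector outgoing if it is nearly annihilated by $Z-\omega$, and incoming if it is nearly annihilated by $Z-\bar\omega$.

\begin{lemma}\label{lem:shell}
The following hold up to the errors of rule~(\ref{rule}).

(a) $(Z-\omega)\,G(z)\,(1+w^*)\zeta\doteq\zeta$.

(b) $|\gamma|\,|(\phi,\xi)|\le\|(1+w)\phi\|\,\|\xi\|+\|\phi\|\,\|(1+v)\xi\|$.

(c) If $y\ge2\eta$, the vectors $\chi_-=(Z-\omega)\psi$ and $\chi_+=(Z-\bar\omega)\psi$ satisfy
\begin{equation}
\frac{\|\chi_\pm\|^2}{2y}\le(\psi,(y\pm D)\psi)+Cy^{-3}\|\psi\|^{3/2}\|(H_\R-z)\psi\|^{1/2}.
\end{equation}
\end{lemma}

{\it Proof.} (a) The difference $u$ of the two sides satisfies $(1+w^*)u\doteq0$ by Eq.~(\ref{fact}). Then $u\doteq0$ by Eq.~(\ref{coerc}).

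(b) We have $\gamma(\phi,\xi)\doteq(\phi,\xi)-(w\phi,v\xi)=((1+w)\phi,\xi)-(w\phi,(1+v)\xi)$, and $\|w\phi\|\le\|\phi\|$.

(c) Let $Y=\|(H_\R-z)\psi\|=\|(H_\R-\bar z)\psi\|$. Since $\|\chi_\pm\|\le C\|\psi\|$, Eqs.~(\ref{fact}) and~(\ref{coerc}) bound both $\|(1+w)\chi_-\|^2$ and $\|(1+v)\chi_+\|^2$ by $C\|\psi\|Y$. Part (b) gives $|(\chi_-,\chi_+)|\le Cy^{-2}\|\psi\|^{3/2}Y^{1/2}$. Finally, $\chi_+-\chi_-=2\ii y\psi$ and $Z-Z^*=2\ii D$ imply the exact identity
$\|\chi_\pm\|^2=2y\,(\psi,(y\pm D)\psi)+{\rm Re}\,(\chi_-,\chi_+)$. \hfill$\Box$

\medskip
Since $w^*\Omega=0$, part (a) gives
\begin{equation}\label{vac}
(1+v)\,G(z)\Omega\doteq m_\R\Omega .
\end{equation}
Taking the scalar product with $\Omega$, we obtain $\E\av{(H-z)^{-1}}\doteq\mu$. For $\kappa\ge2\eta$, let $\cI_\kappa$ be the set of energies with $|E|\le h_0+3$ and $y\ge\kappa$. The support property of $\mu$ and the normalisation $\int n\,dE=1$ then yield
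\begin{equation}\label{dens}
\pi n(E)\doteq y-\eta,\qquad\int_{\mathbb R\setminus\cI_\kappa}n\,dE\le C\kappa .
\end{equation}

\subsection{The state remains outgoing}

We resolve the final state in energy by setting
\begin{equation}\label{filter}
\psi_E=\sqrt{\eta/\pi}\;G(\bar z)\Psi_T=-\ii\sqrt{\eta/\pi}\int_0^\infty\ee^{-\ii Es-\eta s}\,\Psi_T^s\,ds,
\qquad\Psi_t^s=\ee^{\ii H_\R s}\Psi_t .
\end{equation}
Then $\|\psi_E\|^2=n(E)$ and $\|(H_\R-z)\psi_E\|^2=\eta/\pi$. By Plancherel's theorem,
\begin{equation}\label{planch}
\int(\psi_E,D\psi_E)\,dE=2\eta\int_0^\infty\ee^{-2\eta s}(\Psi_T^s,D\Psi_T^s)\,ds .
\end{equation}
Lemma~\ref{lem:deg} gives $\|r\Psi_T^s\|\le C\ee^{\eta s/2}$. The values $s>\tau/2$ thus contribute $O(\ee^{-\eta\tau/2})$, and we also have $\int\|r\psi_E\|^2dE\le C$.

For $s\le\tau/2$, the function $t\mapsto\Psi_t^s$ solves the driven equation, equals $\Omega$ at $t=s$, and then evolves freely during at least the time $\tau/2$. The Fourier transform of $n$ is $\ee^{-\eta|t|}\E\av{\ee^{-\ii Ht}}$. The $H$-theorem, Jensen's inequality, and $\eta\tau\ge1/\eta$ therefore give
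\begin{equation}
(\Psi_T^s,D\Psi_T^s)\ge\int_0^{\tau/2}\big|\E\av{\ee^{-\ii Ht}}\big|^2dt-\frac TN\ge\pi\int n^2dE-C\eta .
\end{equation}
By the Cauchy-Schwarz inequality, the energies outside $\cI_\kappa$ contribute $O(\sqrt\kappa)$ to Eq.~(\ref{planch}). With Eq.~(\ref{dens}), we deduce that
$\int_{\cI_\kappa}(\psi_E,(y-D)\psi_E)\,dE\le C\sqrt\kappa$.
Lemma~\ref{lem:shell}(c) now bounds $\int_{\cI_\kappa}\|(Z-\omega)\psi_E\|^2dE$ by $C(\sqrt\kappa+\kappa^{-3}\eta^{1/4})$. We use this with $\kappa=\eta^{1/14}$ and then restrict the integral to a smaller set. From here on,
\begin{equation}
\kappa=\eta^{1/196},\qquad\cI=\cI_\kappa,\qquad\varepsilon=\sqrt\kappa=\kappa^{-3}\eta^{1/56}=\eta^{1/392},
\end{equation}
and we have proved that
\begin{equation}\label{out}
\int_\cI\|(Z-\omega)\psi_E\|^2\,dE\le C\eta^{1/28}.
\end{equation}

\subsection{Recombining the energies}

The error in Eq.~(\ref{out}) is too large to be added coherently over the energies. We first replace $\Psi_T$ by a nearby vector whose components are outgoing with a much higher accuracy.

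The map $\cS\xi=\sqrt{\eta/\pi}\int G(z)\xi_E\,dE$ is the adjoint of the isometry~(\ref{filter}). It is thus a contraction on $L^2(dE)$, and $\cS\psi=\Psi_T$. For $E\in\cI$, let
\begin{equation}
\xi_E=\gamma^{-1}(1+w^*)\psi_E,\qquad\phi_E=G(z)\xi_E,\qquad
\Psi'=\cS\xi=\sqrt{\eta/\pi}\int_\cI\phi_E\,dE ,
\end{equation}
with $\xi_E=0$ elsewhere. On $\cI$, we have $\xi_E-\psi_E\doteq\gamma^{-1}w^*(1+v)\psi_E$. By Eqs.~(\ref{dens}) and~(\ref{out}), the $L^2(dE)$ norm of $\xi-\psi$ is $O(\varepsilon)$, and so is $\|\Psi'-\Psi_T\|$. Moreover, Lemma~\ref{lem:shell}(a) gives $(1+v)\phi_E\doteq\gamma^{-1}m_\R\psi_E$. For $\|b\|\le1$, it follows that
\begin{equation}\label{sharp}
\phi_E=-v\phi_E+O(\kappa^{-3}),\qquad r^*b_\R\phi_E=-\av{bm}\,\phi_E+O(\kappa^{-3}),
\end{equation}
where $|\av{bm}|\le1$.

We expand the word $A_\R$ with $X_\R=r+r^*$ and apply the rule~(\ref{rule}) wherever possible. This leaves at most $2^d$ terms ${\cal U}^*b_\R{\cal V}$ with coefficients of modulus at most one. Here $\|b\|\le1$, and $\cal U$ and $\cal V$ are possibly empty products of factors $r^*(b_j)_\R$ with $\|b_j\|\le1$. By Eq.~(\ref{sharp}),
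\begin{equation}
{\cal V}\Psi'=-\sqrt{\eta/\pi}\int_\cI c_{\cal V}(E)\,v\phi_E\,dE+O(\kappa^{-3}\sqrt\eta),\qquad
c_{\cal V}(E)=\prod_j\big(-\av{b_jm}\big),
\end{equation}
and likewise for $\cal U$. Let $\|B\|\le1$. Since $B$ commutes with all these operators, one more use of the rule gives
\begin{equation}\label{double}
(\Psi_T,BA_\R\Psi_T)=\frac\eta\pi\iint_{\cI^2}c(E',E)\,(\phi_{E'},B\phi_E)\,dE'dE+O(\varepsilon).
\end{equation}
The kernel $c(E',E)$ is the corresponding combination of the numbers $\overline{c_{\cal U}(E')}\,\av{m\,b\,m'^\dagger}\,c_{\cal V}(E)$. It is bounded by $C$ and does not depend on the protocol.

We have $(\omega-\omega')(1-\av{mm'})=E-E'$. By Eq.~(\ref{stab}), $\|m-m'\|\le C\kappa^{-4}|E-E'|$ on $\cI$. Hence $c(E',E)=c(E,E)+(z-\bar z')\,k(E',E)$ with $|k|\le C\kappa^{-4}$. Since $(H_\R-z)\phi_E=\xi_E$,
\begin{equation}
(z-\bar z')(\phi_{E'},B\phi_E)=(\xi_{E'},B\phi_E)-(\phi_{E'},B\xi_E).
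\end{equation}
In each term, we first integrate over the energy of $\phi$ and use that $\cS$ is a contraction. The contribution of $k$ to Eq.~(\ref{double}) is then $O(\kappa^{-4}\sqrt\eta)$. What remains is $(\Psi',B\,\cS(c\,\xi))$ with $c=c(E,E)$. Replacing $\Psi'$ and $\xi$ by $\Psi_T$ and $\psi$, we arrive at
\begin{equation}\label{diag}
(\Psi_T,BA_\R\Psi_T)=\int_\cI c(E,E)\,(\psi_E,B\psi_E)\,dE+O(\varepsilon).
\end{equation}

To identify $c(E,E)$, consider $\phi=G(z)\Omega$, which also satisfies Eq.~(\ref{sharp}) because of Eq.~(\ref{vac}). The same expansion gives $(\phi,A_\R\phi)=c(E,E)\|\phi\|^2+O(\kappa^{-3}\|\phi\|+\kappa^{-6})$. By definition~(\ref{mc}), $(\phi,A_\R\phi)=a(E)\|\phi\|^2$, and $\|\phi\|^2=\pi n/\eta\ge\kappa/(2\eta)$. Thus $c(E,E)=a(E)+O(\varepsilon)$ on $\cI$.

Since $\int|a|^2n\,dE\le\E\av{A^\dagger A}\le C$, the integral of $|a|\,n$ outside $\cI$ is $O(\sqrt\kappa)$. The right-hand side of Eq.~(\ref{diag}) therefore equals
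\begin{equation}
\int a(E)\,(\psi_E,B\psi_E)\,dE+O(\varepsilon)=(\Psi_T,BA^{\rm mc}_\R\Psi_T)+O(\varepsilon).
\end{equation}
The supremum over $B$ gives the first bound of Theorem~\ref{thm:main}.

For the second bound, we apply the first one to $V/\|V\|$ in Eq.~(\ref{FV}) and use the standard estimate $\E_V\|V\|^2\le C$. For $A=V$, the number $a(E)$ is the trace of $V$ against a deterministic density matrix, so that $\E_V|a(E)|^2\le1/N$. Hence $F(T)\le C(\varepsilon+N^{-1/2})$, which completes the proof.

\subsection{Pulse trains: proof of Corollary~\ref{cor}}

Let $U$ be the propagator of the preparation and $A=U\ee^{-\beta H}U^\dagger$, so that $N\rho=A/\av A$. The Dyson series in $X$ expresses $A$ as a superposition of words. Those of degree $d$ have a total weight at most $\ee^{|\beta|h_0}(2t_0+|\beta|)^d/d!$. By H\"older's inequality and Lemma~\ref{lem:iso}, each has the norm $\E\av{|\cdot|}\le\E\av{|X|^d}\le\|X_\R^d\Omega\|\le(4\sqrt d)^d$. The series thus converges in this norm, uniformly in $N$ and in the preparation.

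Jensen's inequality gives $\E\av A\ge\ee^{-|\beta|h_0}$, and the Gaussian Poincar\'e inequality bounds the variance of $\av A=\av{\ee^{-\beta H}}$ by $C_\beta/N^2$. Replacing $\av A$ by its mean therefore changes $N\rho$ by $O(1/N)$ in the same norm. We truncate the series, apply Theorem~\ref{thm:main}, let $\eta\to0$, and then remove the truncation.

\section{Echoes in the three symmetry classes}
\label{sec:echo}

\subsection{Construction of echoes: proof of Theorem~\ref{thm:echo}(a)}
\label{sec:upper}

Let $R=N$ for GOE and GSE, and $R=N^2$ for GUE. We need unitaries $u_j$ and probabilities $p_j$ such that, throughout the ensemble,
\begin{equation}\label{avg}
\sum_jp_j\,u_j^\dagger Xu_j=-\frac X{R-1}+\mbox{a multiple of }I .
\end{equation}
For GUE, take the $N^2-1$ Weyl operators different from the identity, with equal weights. For even $N$, let $u=O^{\rm T}\Sigma O$ with $O$ a Haar unitary. Since the antisymmetric matrices form an irreducible representation, $u_{ij}\bar u_{kl}$ has the mean value $(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk})/(N-1)$. The mean of $u^\dagger Xu$ is then $(\tr X-X^{\rm T})/(N-1)$. This gives Eq.~(\ref{avg}) for GOE, and $u\Sigma^{-1}$ gives it for GSE. By Carath\'eodory's theorem, finitely many unitaries suffice. The factor $N-1$ is the one known for the complex conjugation of a unitary \cite{MSM}.

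After the pause, for each $j$ in turn, apply $u_j$, evolve during $p_j\Delta t$ with $W=-h-u_jhu_j^\dagger/(R-1)$, and apply $u_j^\dagger$. Repeat this cycle during the time $(R-1)\tau$. As $\Delta t\to0$, the product converges for every $X$ to $\ee^{\ii H\tau}$ times a phase. By dominated convergence, $F(R\tau)\to1$.

\subsection{The unitary ensemble: proof of Theorem~\ref{thm:echo}(b)}

Beyond the Heisenberg time, the rule~(\ref{rule}) is no longer available. For GUE, it can be replaced by an exact conservation of positivity.

We fix a small $\eta$ and take $\tau=\eta^{-2}$, counting the rest of the pause as a part of the control. We keep $\kappa$, $\cI$, and $\varepsilon$, and consider $E\in\cI$. Errors $o(1)$ refer to $N\to\infty$ and are uniform in $h$, $E$, and the protocol.

\subsubsection{An invariant cone}

Let $k=\lfloor\sqrt N\rfloor$. With $\lambda=k$, Lemma~\ref{lem:shell} holds up to $o(1)$ for all unit vectors of degree at most $3k$. Define
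\begin{equation}
M=D+f(H_\R),\qquad f(x)=y+\theta\big(4+|x-z|^2/\eta\big),\qquad\theta=C\kappa^{-3}\eta^{1/4},
\end{equation}
where $C\ge1$ is the constant of Lemma~\ref{lem:shell}(c). Since $\|\psi\|^{3/2}Y^{1/2}\le\eta^{1/4}(\|\psi\|^2+Y^2/\eta)$, these vectors satisfy, for large $N$,
\begin{equation}\label{Mlow}
\tfrac14\|(Z-\bar\omega)\psi\|^2+2\theta\|\psi\|^2\le(\psi,M\psi)\le C_\eta\|\psi\|^2 .
\end{equation}

Let ${\cal P}(X)$ be the GUE density and $f_1$ a primitive of $f$. With a suitable normalisation, the transformation
\begin{equation}
\hat\psi(K)\propto\int\ee^{\ii N\tr KX-\ii N\tr f_1(H)}\sqrt{{\cal P}(X)}\,\psi(X)\,dX,\qquad K=\sum_\alpha K_\alpha\sigma_\alpha ,
\end{equation}
is unitary. On $\sqrt{\cal P}\psi$, the operator $D$ acts as $\ii N^{-1/2}\sum_\alpha(\sigma_\alpha)_\R\partial_\alpha$. Therefore $M$ becomes right multiplication by the Hermitian matrix $K$, which defines it as a self-adjoint operator. The Schr\"odinger equation becomes
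\begin{equation}
\partial_t\hat\psi=-\frac1N\sum_\alpha\sigma_\alpha\frac{\partial\hat\psi}{\partial K_\alpha}-\ii\,(h+W)\hat\psi .
\end{equation}
Let $\Gamma$ be the projection onto the functions $\hat\psi$ supported in the cone $\{K\ge\theta I\}$.

\begin{lemma}\label{lem:cone}
Every protocol preserves the range of $\Gamma$, and $(\psi_t,M^{-1}\psi_t)$ does not increase on this range.
\end{lemma}

{\it Proof.} By density, we may take $\hat\psi$ to be a Schwartz function, a property preserved by the evolution. The pulses do not change $\hat\psi^\dagger\hat\psi$. For a smooth matrix function $Q(K)$, integration by parts gives
\begin{equation}
\frac d{dt}\int\av{\hat\psi^\dagger\hat\psi\,Q}\,dK=\frac1N\sum_\alpha\int\Big\langle\hat\psi^\dagger\sigma_\alpha\hat\psi\,\frac{\partial Q}{\partial K_\alpha}\Big\rangle dK .
\end{equation}
First take $Q=q(u^\dagger Ku)$, where $u$ is a unit vector and $q$ is a smooth nonincreasing step function that is positive exactly below $\theta$. The right-hand side is $N^{-1}\int q'\av{\hat\psi^\dagger uu^\dagger\hat\psi}\,dK\le0$. Each half-space $\{u^\dagger Ku\ge\theta\}$ is thus invariant, and so is their intersection. Next take $Q=K^{-1}$ near the cone. The right-hand side is then $-\|PM^{-1}\psi\|^2$ by Eq.~(\ref{complete}). \hfill$\Box$

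\medskip
Vectors of low degree lie almost in this range. Let $M^\flat$ be the compression of $M$ to the degrees at most $3k$, and let $\xi$ be a scalar function of degree at most $k$. Since $M$ raises the degree by at most two, $(C_\eta-M)^k\xi\Omega=(C_\eta-M^\flat)^k\xi\Omega$. Outside the cone, $K$ has an eigenvalue below $\theta$. By Eq.~(\ref{Mlow}),
\begin{equation}
N^{-1}(C_\eta-\theta)^{2k}\|(1-\Gamma)\xi\|^2\le\|(C_\eta-M)^k\xi\Omega\|^2\le(C_\eta-2\theta)^{2k}\|\xi\|^2 .
\end{equation}
Let $b=\sqrt{\eta/\pi}\,(H-\bar z)^{-1}$ and $\psi^0=b_\R\Psi_\tau$. By Lemma~\ref{lem:deg} and Eq.~(\ref{res}), with $\lambda$ chosen according to the moment, all the moments of $\cN$ in $b_\R\Omega$ and in $\psi^0$ are bounded uniformly in $N$. Applying the last inequality to each entry, we see that both vectors lie in the range of $\Gamma$ up to an error smaller than every power of $1/N$.

\subsubsection{The evolved state avoids small values of $M$}

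Let $M_+=\max(M,\theta)$ and $u_E=\theta\,(\psi^0,M_+^{-1}\psi^0)$. The vector $\psi_E$ of Eq.~(\ref{filter}) is obtained by evolving $\psi^0$ from $\tau$ to $T$. Lemma~\ref{lem:cone} gives
\begin{equation}\label{inv}
\theta\,(\psi_E,M_+^{-1}\psi_E)\le u_E+o(1).
\end{equation}
To estimate $u_E$, we truncate $\psi^0$ at the degree $k$. Its spectral measures for $M$ and $M^\flat$ then have the same moments up to the order $2k$, and the second measure is supported in $[2\theta,C_\eta]$. By the method of moments, $u_E=(\varphi,\psi^0)+o(1)$ with $\varphi=\theta(M^\flat)^{-1}\psi^0$.

Since $\|\psi^0\|\le1$, we have $\|\varphi\|\le1$ and $(\varphi,M\varphi)\le\theta$. Equation~(\ref{Mlow}) shows that $\varphi$ is incoming, $\|(Z-\bar\omega)\varphi\|\le2\sqrt\theta$. On the other hand, $\psi^0$ is outgoing, by Eq.~(\ref{out}) for the protocol that stops at $\tau$. Lemma~\ref{lem:shell}(b) yields
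\begin{equation}\label{u}
\int_\cI u_E\,dE\le C\kappa^{-3}\big(\sqrt\theta+\eta^{1/56}\big)+o(1)\le C\varepsilon .
\end{equation}

\subsubsection{An echo has small values of $M$}

Write $P\Psi_T=I\otimes g$ with $\|g\|\le1$, and let $\phi=b\otimes g$. From $\partial_\alpha(H-\bar z)^{-1}=-N^{-1/2}(H-\bar z)^{-1}\sigma_\alpha(H-\bar z)^{-1}$ and Eq.~(\ref{complete}), we obtain
\begin{equation}
(\phi,r^*\phi)=-\E\,\|g\|^2\av{\delta_E}\av{(H-\bar z)^{-1}}+N^{-2}\,\E\,g^\dagger\dot g ,
\end{equation}
where $\dot g$ is the derivative of $g$ with respect to $X$ in the direction $\delta_E=b^\dagger b$. Duhamel's formula gives $\|\dot g\|\le T\|\delta_E\|\le T/(\pi\eta)$. The last term is thus at most $\eta$ when $T\le\eta^2N^2$. Since $(\phi,D\phi)=-{\rm Im}\,(\phi,r^*\phi)$,
\begin{equation}\label{Mphi}
(\phi,M\phi)\le\E\,\|g\|^2\Big[\av{\delta_E}\big(y+4\theta-\pi\av{\delta_E}\big)+\frac\theta\pi\Big]+\eta\le C\theta .
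\end{equation}
The last step uses that $\pi\av{\delta_E}$ has the mean $y-\eta+o(1)$ by Eq.~(\ref{dens}), and a variance $o(1)$ by the Poincar\'e inequality.

The entries of $\phi$ are given by $I\otimes b_{ij}g=PU_T(b_{ij}\Omega)$, and both $P$ and $U_T$ preserve the range of $\Gamma$. Thus $\|(1-\Gamma)\phi\|$ is smaller than every power of $1/N$, whereas $\|M\phi\|$ grows at most polynomially by Duhamel's formula. Since $M_+=M$ on the range of $\Gamma$, Eq.~(\ref{Mphi}) also holds with $M_+$. Together with Eq.~(\ref{inv}), it gives
\begin{equation}
|(\phi,\psi_E)|^2\le(\phi,M_+\phi)\,(\psi_E,M_+^{-1}\psi_E)\le Cu_E+o(1).
\end{equation}
Finally, $F(T)=(P\Psi_T,\Psi_T)=\int(\phi,\psi_E)\,dE$, and the integrand is at most $n(E)$ in modulus. By Eqs.~(\ref{dens}) and~(\ref{u}), $F(T)\le C\kappa+C\sqrt\varepsilon\le C\eta^{1/800}$ for large $N$. This proves Theorem~\ref{thm:echo}(b).

\section{Conclusion and perspectives}
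\label{sec:conclusion}

For a bounded Hamiltonian with a Gaussian random part, the relaxation of the highly mixed states considered here cannot be undone at the level of ensemble averages within a small fraction of the Heisenberg time. This holds for every control chosen without knowing the random part. The reason is that the operator $D$ commutes with all such controls, while the random part drives it in one direction only, up to corrections of order $1/N$.

The results also bear on the question of Jain and Gaspard about the size of universal effects. Well before the Heisenberg time, the same irreversibility holds in the three classes. For a fixed long pause, large even $N$, and $N\tau\le T\ll N^2$, the best echo fidelity is one for GOE and GSE and is small for GUE.

Several questions remain open. For GUE, Theorem~\ref{thm:echo}(b) concerns the fidelity, and we do not know whether a protocol tailored to a single observable can restore it at times between $N$ and $N^2$. We have not determined how $T_{\rm echo}$ depends on $\tau$, nor whether a single coupling $\lambda(t)V$ suffices to reach the upper bounds. Lastly, the proofs use the Gaussian distribution of all the matrix elements. They say nothing about Hamiltonians with few-body interactions, for which fast echoes are known to exist.

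\appendix
\section{Proofs of Lemmas~\ref{lem:iso} and~\ref{lem:deg}}

\paragraph{Lemma~\ref{lem:iso}.} By $[\partial_\alpha,\partial_\beta^*]=\delta_{\alpha\beta}$ and Eq.~(\ref{complete}),
\begin{equation}
r^*b_\R r\,\psi=\av b\,\psi\pm\frac1N\psi\,b^\#+\frac1N\sum_{\alpha,\beta}(\partial_\beta^*\partial_\alpha\psi)\,\sigma_\beta b\,\sigma_\alpha .
\end{equation}
The last sum preserves the degree. Functions of degree $n$ can be identified with symmetric tensors of rank $n$ over the complex span of the $\sigma_\alpha$. The sum then consists of $n$ operators, each acting on the column index of $\psi$ and on one tensor factor. For GUE, such an operator sends a row vector $u$ and a matrix $Y$ to $\sum_\beta u\sigma_\beta bY\otimes\sigma_\beta$. The component $(k;l,m)$ of this tensor is $u_m(bY)_{lk}$. The operator is thus a multiplication by $b$ followed by a permutation of indices, and its norm is at most $\|b\|$. For GOE and GSE, it is twice the compression of the same operator to the subspace $Y^\#=Y$. In all cases, $r^*b_\R r-\av b$ has a norm at most $(2n+1)\|b\|/N$ in degree $n$.

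\paragraph{Lemma~\ref{lem:deg}.} The same estimate with $b=I$ gives $\|r\psi\|,\|r^*\psi\|\le2\|\Lambda^{1/2}\psi\|$. Since $\Lambda r=r(\Lambda+1/\lambda)$, we have
\begin{equation}
\|[\Lambda^k,X_\R]\psi\|\le C_k\lambda^{-1}\|\Lambda^k\psi\|.
\end{equation}
By transposition, the same bound holds for $X_\Lf$. The matrix $h$, the controls, and the pulses commute with $\Lambda$. Duhamel's formula for $\Lambda^k\psi_t$ and Gronwall's inequality then give the result.

\end{document}
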